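# Nearly root-n estimation and consistent variable selection in multivariate linear regression under every norm when dimension is polynomial in sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multivariate linear regression with $n$ observations, $p$ responses and $k$ explanatory variables, where errors and coefficients are measured in an arbitrary given norm on $\mathbb R^p$. The model contains an intercept, and the errors are independent and identically distributed with a finite first moment. In this setting least squares can be inconsistent as soon as $p\ge n$. We construct a nonlinear estimator of the slopes whose error, for every norm and every full-rank design, exceeds the usual one-dimensional order by at most a factor of order $(k\log n)^{1/2}\exp\{C\sqrt{\log p\,\log(2+\log p)}\}$. Suppose that $k$ is fixed, the errors satisfy a non-degeneracy condition, and $p$ grows at most polynomially in $n$. Then a $C_p$-type criterion based on this estimator selects the true slopes consistently whenever their non-centrality, measured in the norm, is at least a positive power of $n$. At bounded non-centrality no criterion is uniformly consistent, whatever the norm.

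*Key words and phrases.* General norm, High-dimensional asymptotic framework, $K$-convexity, Multivariate linear regression, Non-normality, Selection consistency.

## 1. Introduction

Let $Y=(y_{(1)},\dots,y_{(n)})'$ be an $n\times p$ matrix of responses, and let $X=(x_{(1)},\dots,x_{(n)})'$ be a non-stochastic $n\times k$ matrix of rank $k$, where $2\le k<n$. The multivariate linear regression model is
$$Y=X\Theta+\mathcal E,\qquad \Theta=(\theta_1,\dots,\theta_k)',\quad \mathcal E=(\varepsilon_1,\dots,\varepsilon_n)'. \tag{1}$$
Throughout, the first column of $X$ is $1_n$, and $\varepsilon_1,\dots,\varepsilon_n$ are independent with a common unknown distribution. Variable selection asks which of the slopes $\theta_2,\dots,\theta_k$ are non-zero. A criterion is consistent if it answers correctly with probability tending to one.

Fujikoshi *et al.* (2014) and Yanagihara *et al.* (2015) studied consistency of classical criteria for normal errors when $p$ grows with $n$ but stays below it. Bai *et al.* (2026) allowed non-normal errors and large $k$, with $p+k<n$. Katayama and Imori (2014) treated $p>n$ under normality. Oda (2020) showed that two criteria based on a weighted $L_2$ distance are consistent under a fourth-moment condition, however fast $p$ grows. His conditions essentially ask that a relevant coefficient be comparable to an error vector in Euclidean length.

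This raises the question of whether consistency for $p>n$ is a property of the regression model or only of Euclidean distance. Histograms and spectra are often compared in the $L_1$ or a transportation norm, and matrices in the nuclear, operator or cut norm. A coefficient can be as large as the errors in such a norm and still be negligible in Euclidean length.

The Euclidean arguments rest on cancellation in sums of errors, and this cancellation fails in other norms. Write $u_1,u_2,\dots$ for standard unit vectors. Take the $L_1$ norm, let $\varepsilon_i$ be uniform on $\{\pm u_1,\dots,\pm u_p\}$, and let $p\ge n$. Counting only the observations whose coordinate is not repeated gives
$$E\Big\|\sum_{i=1}^n a_i\varepsilon_i\Big\|\ge\Big(1-\frac1p\Big)^{n-1}\sum_{i=1}^n|a_i|\ge\frac1e\sum_{i=1}^n|a_i|. \tag{2}$$
If the entries of $X$ lie in $[-1,1]$, every unbiased estimator $Y'a$ of a slope has $\sum_i|a_i|\ge1$. Its expected error therefore does not tend to zero.

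Estimation in general norms has been studied mainly for the mean. Minsker (2015) improved the confidence level of a given estimator in a Banach space. Lugosi and Mendelson (2019) treated arbitrary norms, but their bound contains the expected norm of a symmetrized sample mean, which is of constant order in (2). Whitehouse *et al.* (2024) assumed a smooth norm, and Aden-Ali *et al.* (2026) obtained optimal rates in $\ell_q$ norms under a covariance assumption. Novikov *et al.* (2023) used symmetry to avoid moment assumptions for Euclidean loss. Coordinatewise medians handle example (2), but they depend on a basis adapted to the norm. For a general norm, John's theorem gives the sample mean an error of order $(p/n)^{1/2}$. We know of no earlier result that gives consistency for all norms when $p\ge n$.

The aim of this paper is to show that the loss $p^{1/2}$ can be reduced to $p^{o(1)}$ for **every** norm. Our main theorem says that the center of $n$ independent symmetric observations can be estimated with error at most
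$$\frac{C\sigma}{\sqrt n}\exp\Big\{C\sqrt{\log p\,\log(2+\log p)}\Big\},$$
where $\sigma$ bounds the expected norm of one error and $C$ is an absolute constant. The estimator needs neither $\sigma$ nor the error distribution. For the slopes in (1) no symmetry assumption is needed, because differences of errors are symmetric.

For fixed $k$, non-degenerate errors and polynomially growing $p$, it follows that the critical non-centrality for consistent selection is $n^{o(1)}$ under every norm. We also show that $p$ cannot be left wholly unrestricted for general norms, and that the result does not extend to the intercept.

Section 2 defines the estimators, the criterion and the assumptions. Section 3 states the results, section 4 gives examples, and section 5 discusses what remains open. All proofs are in the Appendix.

## 2. Preliminaries

**2.1. Models and Norms.** Let $\omega=\{1,\dots,k\}$ and $\omega_\ell=\omega\setminus\{\ell\}$. For $j\subset\omega$, let $k_j$ be its cardinality and $P_j$ the orthogonal projection onto the span of the corresponding columns of $X$. With $x_\ell$ the $\ell$-th column, put
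$$n_\ell=x_\ell'(I_n-P_{\omega_\ell})x_\ell .$$
For a single response of unit variance, the least squares estimator of $\theta_\ell$ has standard deviation $n_\ell^{-1/2}$. In regular designs $n_\ell$ is of order $n$. The true subset is $j_*=\{1\}\cup\{\ell\ge2:\theta_\ell\ne0\}$.

Fix a norm $\|\cdot\|$ on $\mathbb R^p$. Choose a weighted $L_2$ norm $|z|=(z'G^{-1}z)^{1/2}$ and a number $D\ge1$ such that
$$\|z\|\le|z|\le D\|z\|\qquad(z\in\mathbb R^p). \tag{3}$$
By John (1948) we can, and do, take $D\le\sqrt p$.

For $f:\{-1,1\}^M\to\mathbb R^p$ and $A\subset\{1,\dots,M\}$, write $\chi_A(w)=\prod_{a\in A}w_a$ and $\hat f(A)=E[\chi_A(w)f(w)]$, where $w$ is uniform. We use the following theorem on $K$-convexity (Pisier, 1989, Theorem 2.5). There is a number $K\le C_0(1+\log D)$, with $C_0$ absolute, such that for all $M$ and $f$,
$$E\Big\|\sum_{a=1}^M w_a\hat f(\{a\})\Big\|^2\le K^2E\|f(w)\|^2 . \tag{4}$$
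Our bounds depend on the norm only through
$$\Lambda=96e^{4\beta},\qquad \beta=\sqrt{\log D\,\log(2K+4)}\le C\sqrt{\log p\,\log(2+\log p)}. \tag{5}$$

For $t>0$, define the norm
$$\|z\|_{t}=\min_{v\in\mathbb R^p}\big(\|v\|^2+t^{-2}|z-v|^2\big)^{1/2}.$$
This is a version of Peetre's functional from interpolation theory (Bergh and Löfström, 1976). Let $\phi_t(z)$ be the unique minimizer, and put $\psi_t(z)=z-\phi_t(z)$. Both maps are continuous, odd and positively homogeneous. From the definition and (3),
$$\|z\|_t\le\min\{\|z\|,|z|/t\},\qquad \|\phi_t(z)\|\le\|z\|_t,\qquad|\psi_t(z)|\le t\|z\|_t, \tag{6}$$
$$\|z\|\le\|\phi_t(z)\|+|\psi_t(z)|\le\sqrt2\,\|z\|_t\qquad(t\le1). \tag{7}$$
For a random vector $Z$, write $[Z]=(E\|Z\|^2)^{1/2}$ and $[Z]_t=(E\|Z\|_t^2)^{1/2}$.

**2.2. Estimators and Criterion.** We first estimate a common center $\mu$ of observations $z_1,\dots,z_r$. Put
$$R=\lfloor e^\beta\rfloor+1,\qquad L=\lfloor\log D/\log R\rfloor .$$
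An *update at level* $t$ takes $2N$ estimators $\hat\mu_1,\dots,\hat\mu_{2N}$ and $R^2N^2$ unused observations $z_i$ $(i\in I)$. It returns $N$ estimators as follows.

*Step 1.* Draw a uniform random permutation $\pi$ of $\{1,\dots,2N\}$. For $h=1,\dots,N$, put
$$c_h=\tfrac12(\hat\mu_{\pi(2h-1)}+\hat\mu_{\pi(2h)}),\qquad d_h=\tfrac12(\hat\mu_{\pi(2h-1)}-\hat\mu_{\pi(2h)}).$$

*Step 2.* Divide $I$ uniformly at random into batches $I_1,\dots,I_N$ of size $m=R^2N$. Draw independent uniform sign vectors $s_i=(s_{i1},\dots,s_{iN})$ for $i\in I$.

*Step 3.* Return
$$\hat\mu_h^+=c_h+\frac1m\sum_{i\in I_h}\psi_t\Big(z_i-c_h-\sum_{g\ne h}s_{ig}d_g\Big)\qquad(h=1,\dots,N). \tag{8}$$

All random draws are independent of each other and of the data. Formula (8) resembles one step toward an M-estimator (Huber, 1964), and its random signs recall the wild bootstrap (Wu, 1986). Here, however, the perturbation is much larger than the error of $c_h$, and its purpose is to control bias.

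The estimator $T_r(z_1,\dots,z_r)$ is defined as follows. Let $M=\lfloor(r/2)^{1/2}/(2^LR)\rfloor$. If $M<2R^2$, put $T_r=z_1$. Otherwise put
$$M_l=2^{L-l}M,\qquad t_l=D/R^{l+1}\qquad(l=0,\dots,L).$$
Start with the sample means of $M_0$ disjoint groups of $R^2M_0$ observations each. Apply updates at levels $t_0,\dots,t_{L-1}$ in turn, and let $T_r$ be the average of the $M$ final estimators. The number of observations used is $R^2\sum_{l=0}^LM_l^2\le2R^2M_0^2\le r$.

To allow infinite variance, we add a preliminary step in the spirit of Nemirovsky and Yudin (1983). Form $\lfloor r/3\rfloor$ disjoint triples of observations. Replace each triple by the midpoint of its closest pair in $\|\cdot\|$, breaking ties by index order. Let $\tilde T_r$ be $T_{\lfloor r/3\rfloor}$ applied to these midpoints. For $r\le2$, put $\tilde T_r=z_1$.

The next lemma reduces a slope to problems of this kind (see Appendix A for the proof).

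LEMMA 1. *Let $\ell\ge2$. There are finitely many numbers $\tau_h>0$, integers $r_h\ge1$ and vectors $v_{h,1},\dots,v_{h,r_h}\in\mathbb R^n$, depending only on $X$ and $\ell$, with the following properties.*

(i) *For each $h$, the vectors $v_{h,b}$ have disjoint supports. Each is a convex combination of vectors $u_i-u_{i'}$ over disjoint pairs $(i,i')$.*

(ii) *$X'v_{h,b}$ does not depend on $b$, and $\sum_h\tau_hX'v_{h,1}=u_\ell$.*

(iii) $\sum_h\tau_hr_h^{-1/2}\le\{k(1+\log n)/n_\ell\}^{1/2}$.

We estimate the slopes and the scale of the errors by
$$\hat\theta_\ell=\sum_h\tau_h\tilde T_{r_h}(Y'v_{h,1},\dots,Y'v_{h,r_h}),\qquad \hat\sigma=\min_{B\in\mathbb R^{k\times p}}\frac1n\sum_{i=1}^n\|y_{(i)}-B'x_{(i)}\|. \tag{9}$$
For $\alpha>0$, the *norm-type $C_p$ criterion* is
$$NC_p(j|\alpha)=\sum_{\ell\notin j}n_\ell\|\hat\theta_\ell\|^2+\alpha k_j\hat\sigma^2 .$$
Let $\hat j$ minimize it over a family $\mathcal J$ of candidate subsets containing $1$. Multiplying $Y$ by a non-zero constant does not change the minimizers.

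**2.3. Assumptions for Consistency.** In the regression model we put $\sigma=E\|\varepsilon_1-\varepsilon_2\|$. Limits are taken as $n\to\infty$ with $k$ fixed. The dimension, the norm, $X$, $\Theta$ and the error distribution may all depend on $n$. We use two assumptions.

A1. Every $j\in\mathcal J$ contains $1$, and $j_*\in\mathcal J$.

A2. $0<\sigma<\infty$, and $P(\|\varepsilon_1-\varepsilon_2\|\ge c_0\sigma)\ge c_0$ for a constant $c_0>0$.

The second part of A2 is the non-degeneracy condition. It is used only to keep $\hat\sigma/\sigma$ away from zero. Nothing is assumed about dependence among the responses.

Let $\mathcal J_-=\{j\in\mathcal J:j_*\not\subset j\}$. The non-centrality measured in the norm is
$$\Delta=\min_{j\in\mathcal J_-}\ \max_{\ell\in j_*\setminus j}\ \frac{n_\ell\|\theta_\ell\|^2}{\sigma^2},$$
with $\Delta=\infty$ if $\mathcal J_-$ is empty.

## 3. Main Results

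**3.1. Error Bounds for the Estimators.** Call random vectors $(\eta_1,\dots,\eta_M)$ *sign-invariant* if changing the signs of any fixed subset of them preserves their joint distribution. The following lemma is the core of the paper (see Appendix B for the proof).

LEMMA 2. *Consider an update at level $t$ with $2N\ge3R^2+1$. Suppose that $z_i=\mu+e_i$ $(i\in I)$, where the $e_i$ are independent and symmetric with $[e_i]\le\sigma$. Suppose that the errors $\eta_a=\hat\mu_a-\mu$ are square integrable, sign-invariant and independent of $(e_i)_{i\in I}$. Then the new errors $\eta_h^+=\hat\mu_h^+-\mu$ are sign-invariant, and*
$$\Big[\sum_{h=1}^N\eta_h^+\Big]_{t/R}\le(K+1)\Big(2\sigma+\Big[\sum_{a=1}^{2N}\eta_a\Big]_t\Big).$$

An update has a sampling error and a bias. The sampling error is an average of values of $\psi_t$, so it enjoys Euclidean cancellation. The $N$ biases are controlled only in $\|\cdot\|$, where the triangle inequality would lose a factor $N$. The perturbation in (8) turns them, up to a small Euclidean remainder, into first-order Fourier coefficients of two functions on the discrete cube. By (4), the loss is then of order $K$.

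Each update thus divides $t$ by $R$ at a cost of order $K$. Iterating until $t\le1$ gives the main theorem (see Appendix C for the proof).

THEOREM 1. *Let $\|\cdot\|$ be any norm on $\mathbb R^p$. Let $z_i=\mu+e_i$ $(i=1,\dots,r)$, where the $e_i$ are independent and symmetric, not necessarily identically distributed.*

(i) *If $E\|e_i\|^2\le\sigma^2$ for all $i$, then $\big(E\|T_r-\mu\|^2\big)^{1/2}\le\Lambda\sigma/\sqrt r$.*

(ii) *If $E\|e_i\|\le\sigma$ for all $i$, then $E\|\tilde T_r-\mu\|\le8\Lambda\sigma/\sqrt r$.*

By Jensen's inequality, averaging over the random draws gives non-randomized estimators with the same bounds. Together with Lemma 1, the theorem gives a finite-sample bound for regression (see Appendix D for the proof).

THEOREM 2. *In model (1), suppose that $\sigma=E\|\varepsilon_1-\varepsilon_2\|<\infty$. Then, for every norm, every $p$, every $k<n$ and every $\ell\ge2$,*
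$$E\|\hat\theta_\ell-\theta_\ell\|\le8\Lambda\sigma\sqrt{\frac{k(1+\log n)}{n_\ell}} .$$

**3.2. Conditions for Consistency of the $NC_p$ Criterion.** The penalty must dominate the estimation error and be dominated by the signal (see Appendix E for the proof).

THEOREM 3. *Suppose that $k$ is fixed and that A1 and A2 hold. Then $P(\hat j=j_*)\to1$ if*
$$\frac{\alpha}{\Lambda^2\log n}\to\infty,\qquad\frac\alpha\Delta\to0 . \tag{10}$$
*In particular, suppose that*
$$\log p=o\Big(\frac{(\log n)^2}{\log\log n}\Big), \tag{11}$$
*as holds when $p$ is bounded by a power of $n$. Then, for every sequence of norms, the choice $\alpha=(\Lambda\log n)^2$ is consistent whenever $\Delta\ge n^\gamma$ for some fixed $\gamma>0$.*

When the $n_\ell$ are of order $n$ and (11) holds, slopes of norm $\sigma n^{-1/2+\gamma}$ are therefore selected consistently, for every $\gamma>0$.

**3.3. Conditions for Inconsistency.** Let $\mathcal J$ consist of all subsets containing $1$. For a given norm and design, define
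$$\mathcal R(\Delta_0)=\inf_{\tilde j}\ \sup P(\tilde j\ne j_*).$$
The infimum is over all selection rules. The supremum is over all $\Theta$ and error distributions such that $\Delta\ge\Delta_0$ and A2 holds with $c_0=1/4$. The following bounds are proved in Appendix F.

THEOREM 4. (i) *For every norm, design and $\Delta_0>0$, we have $\mathcal R(\Delta_0)\ge e^{-\Delta_0}/4$.*

(ii) *Take the maximum norm, $k=2$, $n$ even, and $x_2\in\{-1,1\}^n$ orthogonal to $1_n$. If $p\to\infty$ and $\Delta_0\le2^{-14}\min\{n,\log p\}$, then $\liminf\mathcal R(\Delta_0)\ge1/2$.*

(iii) *Take the $L_1$ norm and $y_{(i)}=\theta_1+\varepsilon_i$, where the errors have mean zero and norm at most $2$. For every test of $\theta_1=0$ against $\|\theta_1\|=1$, the two worst-case error probabilities sum to at least $1-n^2/(2p)$.*

Under (11) with $k$ fixed, Theorem 3 gives $\mathcal R(n^\gamma)\to0$ for every $\gamma>0$, while (i) shows that this fails at $\gamma=0$. The critical exponent is thus the same for all norms. Part (ii) shows that some dependence on $p$ is unavoidable. Part (iii) shows that the intercept cannot in general be selected, and that symmetry in Theorem 1 cannot be weakened to mean zero.

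## 4. Examples

**4.1. Weighted $L_2$ Distances.** Here we may take $D=K=1$. Then $\Lambda=96$, and (10) places no restriction on $p$. Consider the Euclidean norm under Oda's (2020) assumptions A2–A4, with independent errors and an intercept in every candidate. His fourth-moment condition implies our A2 by the Paley–Zygmund inequality. His other conditions give $\liminf\Delta/n>0$. Hence $NC_p$ is consistent if $\alpha/\log n\to\infty$ and $\alpha/n\to0$. Up to the logarithm, this is his range for the scalar-type criterion.

**4.2. A Signal That Is Small in Euclidean Length.** Take the errors in (2), the design in Theorem 4(ii), $\theta_2=p^{-1}1_p$, and $p=n^b$ for a fixed integer $b\ge2$. The Euclidean non-centrality divided by the total error variance is $n/p$, which tends to zero. Oda's assumptions require this ratio to be at least of order $n$. In the $L_1$ norm, however, A2 holds and $\Delta\ge n/4$, so $NC_p$ is consistent with the penalty of Theorem 3. The expected error of $\hat\theta_2$ is at most $n^{-1/2+o(1)}$, while that of least squares is at least $1/e$.

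**4.3. Structured Responses.** The theorems require no smoothness of the norm and no preferred basis. They apply as stated to the nuclear, operator and cut norms of matrices, to projective and injective tensor norms, and to transportation norms on signed measures of total mass zero on a finite metric space. In each case, $T_r$ solves at most one convex minimization problem per observation.

## 5. Conclusions and Discussions

With independent, identically distributed errors and fixed $k$, the slopes of a regular design can be estimated at the rate $n^{-1/2+o(1)}$ in every norm when $p$ grows polynomially. Under A1 and A2 they can also be selected at that signal strength. In this range, consistency for $p>n$ does not depend on Euclidean geometry.

Two questions remain open. First, the worst-case loss over all norms is at most $\Lambda$, up to a factor $(\log n)^{1/2}$, whereas Theorem 4(ii) forces only a loss of order $\min\{n,\log p\}^{1/2}$. We do not know whether $\Lambda$ can be replaced by a power of $\log p$. That would extend consistency to dimensions as large as $\exp(n^c)$. Our proof uses (4) once in each update, and these losses multiply. Second, we do not know whether the factor $k^{1/2}$ in Theorem 2 is necessary for general norms.

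## Appendix

**A. Proof of Lemma 1.** We use the theorem of Tverberg (1966): any family of at least $(r-1)k+1$ points in $\mathbb R^{k-1}$ can be divided into $r$ parts whose convex hulls have a common point.

Put $a=(I_n-P_{\omega_\ell})x_\ell/n_\ell$. Then $X'a=u_\ell$, $\sum_ia_i=0$ and $\sum_ia_i^2=1/n_\ell$. Start from $a^{(1)}=a$.

Suppose that $a^{(h)}\neq0$ has sum zero. Let $m_h\ge1$ be the smaller of its numbers of positive and negative entries. Choose $m_h$ disjoint pairs $(i,i')$ with $a_i^{(h)}>0>a_{i'}^{(h)}$. The corresponding differences $x_{(i)}-x_{(i')}$ have first coordinate zero. Tverberg's theorem with $r_h=\lceil m_h/k\rceil$ therefore gives vectors $v_{h,b}$ satisfying (i), with $X'v_{h,b}$ independent of $b$. Let $\bar v_h$ be their average, and put
$$\tau_h=\min\{a_i^{(h)}/\bar v_{h,i}:\bar v_{h,i}\ne0\}>0,\qquad a^{(h+1)}=a^{(h)}-\tau_h\bar v_h .$$
No entry changes sign or grows in absolute value, and at least one non-zero entry becomes zero. The construction therefore stops, with $a=\sum_h\tau_h\bar v_h$. This proves (ii).

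The positive entries of $\bar v_h$ sum to $1$, and its negative entries sum to $-1$. Hence $\sum_{g\ge h}\tau_g$ equals the sum of the positive entries of $a^{(h)}$, and also the absolute sum of its negative entries. One of these two sums has $m_h$ terms. Let $a_1^*\ge\dots\ge a_n^*$ be the ordered values of $|a_i|$. Since $m_h$ is non-increasing in $h$,
$$\sum_{h:m_h\le m}\tau_h\le a_1^*+\dots+a_m^*\qquad(m=1,\dots,n).$$
Summation by parts and the Cauchy–Schwarz inequality give
$$\sum_h\frac{\tau_h}{\sqrt{r_h}}\le\sqrt k\sum_h\frac{\tau_h}{\sqrt{m_h}}\le\sqrt k\sum_{m=1}^n\frac{a_m^*}{\sqrt m}\le\sqrt{\frac{k(1+\log n)}{n_\ell}} .$$
This proves (iii). □

**B. Proof of Lemma 2.** We call $\{\pi(2h-1),\pi(2h)\}$ pair $h$. For $s\in\{-1,1\}^N$, put
$$F_h(s)=c_h-\mu+\sum_{g\ne h}s_gd_g .$$
Then (8) becomes
$$\eta_h^+=c_h-\mu+\frac1m\sum_{i\in I_h}\psi_t\big(e_i-F_h(s_i)\big). \tag{B.1}$$

*Sign invariance.* Condition on $\pi$ and the batches, and fix signs $\xi_1,\dots,\xi_N$. For every $h$, multiply by $\xi_h$ both errors $\eta_a$ in pair $h$ and all $e_i$ with $i\in I_h$. For $i\in I_h$, also replace $s_{ig}$ by $\xi_h\xi_gs_{ig}$. These changes preserve the joint distribution. They multiply $c_h-\mu$ and $F_h(s_i)$ $(i\in I_h)$ by $\xi_h$. As $\psi_t$ is odd, they multiply $\eta_h^+$ by $\xi_h$. Thus the new errors are sign-invariant.

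From now on, let $\xi_1,\dots,\xi_N$ be independent uniform signs, independent of everything else. It suffices to bound $[\sum_h\xi_h\eta_h^+]_{t/R}$.

*Notation.* Let $e$ be an independent random vector whose distribution is the average of the distributions of $e_i$ $(i\in I)$. Define the non-random functions
$$\Phi(z)=E\phi_t(z+e),\qquad\Psi(z)=E\psi_t(z+e).$$
Since $e$ is symmetric, both are odd and $\Phi(z)+\Psi(z)=z$. Put $F=\frac12\sum_a\eta_a$ and
$$\kappa=[F+e]_t\le\sigma+\tfrac12\Big[\sum_a\eta_a\Big]_t. \tag{B.2}$$
By (6) and Jensen's inequality,
$$E\|\Phi(F)\|^2\le\kappa^2,\qquad E|\Psi(F)|^2\le E|\psi_t(F+e)|^2\le t^2\kappa^2 . \tag{B.3}$$
For fixed $\pi$ and $s$, the vector $F_h(s)$ has the form $\frac12\sum_a\pm\eta_a$, so it has the same distribution as $F$.

*The sampling error.* Fix $h$, and condition on $\eta=(\eta_a)$ and $\pi$. The vectors $W_i=\psi_t(e_i-F_h(s_i))$ $(i\in I)$ are then independent, and $I_h$ is an independent uniform subset of size $m$. The average of their means is
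$$\bar W=-E_s\Psi(F_h(s)),$$
where $E_s$ averages over a uniform sign vector. Sampling without replacement has no larger variance than sampling with replacement. Hence, conditionally,
$$E\Big|\frac1m\sum_{i\in I_h}W_i-\bar W\Big|^2\le\frac1{m\,\#I}\sum_{i\in I}\big(E|W_i-EW_i|^2+|EW_i-\bar W|^2\big)\le\frac1{m\,\#I}\sum_{i\in I}E|W_i|^2 .$$
By (B.3), the unconditional expectation of the right side is at most $t^2\kappa^2/m$. Since $c_h-\mu=E_sF_h(s)$, equation (B.1) can be written as
$$\eta_h^+=b_h+\nu_h,\qquad b_h=E_s\Phi(F_h(s)),\qquad E|\nu_h|^2\le t^2\kappa^2/m .$$
Using (6) and $m=R^2N$, we obtain
$$\Big[\sum_h\xi_h\nu_h\Big]_{t/R}\le\frac Rt\Big(\sum_hE|\nu_h|^2\Big)^{1/2}\le\kappa . \tag{B.4}$$

*Fourier expansion of the bias.* The vectors $b_h$ are functions of $(\eta,\pi)$. In bounding $[\sum_h\xi_hb_h]_{t/R}$, we may therefore replace $\eta_a$ by $\zeta_a\eta_a$, where $\zeta$ is an independent uniform sign vector. Given $\eta$, define
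$$f(w)=\Phi\Big(\tfrac12\sum_{a=1}^{2N}w_a\eta_a\Big),\qquad w\in\{-1,1\}^{2N}.$$
This function does not depend on $\pi$ or $\zeta$. It is odd, so $\hat f(A)=0$ when $\#A$ is even. It differs from $-\Psi(\frac12\sum_aw_a\eta_a)$ by a linear function of $w$. Sign invariance, Parseval's identity and (B.3) give
$$E\|f(w)\|^2\le\kappa^2,\qquad E\sum_{\#A\ge3}|\hat f(A)|^2\le t^2\kappa^2 . \tag{B.5}$$

We have $b_h=E_sf(w)$, where $w$ agrees with $\zeta$ on pair $h$ and equals $s_g(\zeta_{\pi(2g-1)},-\zeta_{\pi(2g)})$ on each other pair $g$. Say that $A$ *splits* a pair if it contains exactly one of its elements. The average $E_s\chi_A(w)$ is zero if $A$ splits a pair other than $h$. If $\#A$ is odd and no other pair is split, then $A$ splits pair $h$ and contains $(\#A-1)/2$ whole pairs. Each of these contributes a factor $-1$. Consequently,
$$b_h=\sum_{A\text{ splits pair }h\text{ only}}(-1)^{(\#A-1)/2}\hat f(A)\chi_A(\zeta).$$
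Write $b_h=b_h^{(1)}+b_h^{(2)}+b_h^{(3)}$, collecting the terms with $\#A=1$, with $\#A=2N-1$, and with $3\le\#A\le2N-3$, respectively.

*The first two parts.* Let $h(a)$ be the pair containing $a$. Then
$$\sum_h\xi_hb_h^{(1)}=\sum_a\xi_{h(a)}\zeta_a\hat f(\{a\}).$$
Given $(\eta,\pi,\xi)$, the signs $\xi_{h(a)}\zeta_a$ are independent and uniform. By (4) and (B.5), $[\sum_h\xi_hb_h^{(1)}]\le K\kappa$.

Next let $\chi(w)=\prod_aw_a$. The coefficient of $f$ at the complement of $\{a\}$ is the coefficient of $\chi f$ at $\{a\}$. Hence
$$\sum_h\xi_hb_h^{(2)}=(-1)^{N-1}\chi(\zeta)\sum_a\xi_{h(a)}\zeta_a\widehat{\chi f}(\{a\}).$$
The factor before the sum is a sign, and $\|\chi(w)f(w)\|=\|f(w)\|$. So (4) gives the same bound again. By (6),
$$\Big[\sum_h\xi_h\big(b_h^{(1)}+b_h^{(2)}\big)\Big]_{t/R}\le2K\kappa . \tag{B.6}$$

*The third part.* A fixed set of size $2i+1$ splits exactly one pair of a uniform random pairing with probability
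$$q_i=2N\binom{N-1}{i}\Big/\binom{2N}{2i+1}.$$
The ratio $q_{i+1}/q_i=(2i+3)/(2N-2i-1)$ increases with $i$. The maximum of $q_i$ over $1\le i\le N-2$ is therefore attained at an endpoint, and $q_1=q_{N-2}=3/(2N-1)\le R^{-2}$.

We now average over $\xi$, then over $\zeta$, and then over $\pi$. Orthogonality and (B.5) give
$$E\Big|\sum_h\xi_hb_h^{(3)}\Big|^2=\sum_{i=1}^{N-2}q_i\,E\sum_{\#A=2i+1}|\hat f(A)|^2\le\frac{t^2\kappa^2}{R^2}.$$
By (6), $[\sum_h\xi_hb_h^{(3)}]_{t/R}\le\kappa$. Adding this to (B.4) and (B.6) gives
$$\Big[\sum_h\eta_h^+\Big]_{t/R}\le(2K+2)\kappa .$$
The lemma follows from (B.2). □

**C. Proof of Theorem 1.** We have $e^\beta<R\le2e^\beta$ and $L\log(2K+4)\le\beta^2/\log R\le\beta$. Therefore
$$12R^3(2K+4)^L\le\Lambda . \tag{C.1}$$

We first prove (i). If $M<2R^2$, then $\sqrt r<3\cdot2^LR^3\le\Lambda$. In this case $[T_r-\mu]\le\sigma\le\Lambda\sigma/\sqrt r$.

Suppose that $M\ge2R^2$. Let $S_l$ be the sum of the errors of the $M_l$ estimators present after $l$ updates, and put $B_l=2\sigma+[S_l]_{t_l}$. The initial errors are independent and symmetric, hence sign-invariant. By (3),
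$$E|S_0|^2\le\frac{R^2M_0^2D^2\sigma^2}{(R^2M_0)^2}=t_0^2\sigma^2,$$
so $B_0\le3\sigma$.

For $l<L$ we have $M_l\ge4R^2\ge3R^2+1$, and each update uses new observations. Lemma 2 thus applies inductively and gives
$$B_{l+1}\le2\sigma+(K+1)B_l\le(K+2)B_l .$$
Finally, $t_L\le1$ and $M\ge(r/2)^{1/2}/(2^{L+1}R)$. By (7),
$$[T_r-\mu]=\frac{[S_L]}M\le\frac{3\sqrt2\,(K+2)^L\sigma}{M}\le\frac{12R(2K+4)^L\sigma}{\sqrt r}.$$
With (C.1), this proves (i).

Part (ii) is immediate for $r\le2$, so let $r\ge3$. Changing the signs of all three errors in a triple preserves their mutual distances and negates the error of the chosen midpoint. The midpoint errors are therefore independent and symmetric.

Let $\rho_1\le\rho_2\le\rho_3$ be the norms of the errors in a triple. The closest pair is at distance at most $2\rho_2$, and one of its members has error at most $\rho_2$. The midpoint thus has error at most $2\rho_2$. By independence,
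$$E\rho_2^2\le E(\rho_1\rho_2+\rho_1\rho_3+\rho_2\rho_3)\le3\sigma^2 .$$
Apply (i) to the $\lfloor r/3\rfloor\ge r/5$ midpoints, with $\sqrt{12}\,\sigma$ in place of $\sigma$. Since $\sqrt{60}<8$, this proves (ii). □

**D. Proof of Theorem 2.** Put $\mu_h=\Theta'X'v_{h,1}$. By Lemma 1(ii),
$$Y'v_{h,b}=\mu_h+\mathcal E'v_{h,b},\qquad\sum_h\tau_h\mu_h=\theta_\ell .$$
By Lemma 1(i), for fixed $h$ the vectors $\mathcal E'v_{h,b}$ are independent. Each is a convex combination of independent differences $\varepsilon_i-\varepsilon_{i'}$, so it is symmetric and has expected norm at most $\sigma$. Theorem 1(ii) and the triangle inequality give
$$E\|\hat\theta_\ell-\theta_\ell\|\le8\Lambda\sigma\sum_h\tau_hr_h^{-1/2}.$$
Lemma 1(iii) completes the proof. □

**E. Proof of Theorem 3.** We first bound $\hat\sigma$. In (9), take $B$ equal to $\Theta$ with its intercept shifted by $\varepsilon_1$. This gives $E\hat\sigma\le\sigma$, so $\hat\sigma/\sigma=O_P(1)$.

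For a lower bound, form $\lfloor n/(k+1)\rfloor$ disjoint groups of $k+1$ observations. In each group choose numbers $\lambda_i$ with $\sum_i\lambda_ix_{(i)}=0$ and $\max_i|\lambda_i|=1$, and put $V=\sum_i\lambda_i\varepsilon_i$. For every $B$,
$$\|V\|\le\sum_{i\text{ in the group}}\|y_{(i)}-B'x_{(i)}\| .$$
Replace one error with $|\lambda_i|=1$ by an independent copy. The resulting vector has the same distribution as $V$, and it differs from $V$ by a copy of $\varepsilon_1-\varepsilon_2$. Hence A2 gives $P(\|V\|\ge c_0\sigma/2)\ge c_0/2$.

The groups are independent. By Chebyshev's inequality, with probability tending to one this event occurs in at least a fraction $c_0/4$ of them. Therefore
$$P\Big(\hat\sigma\ge\frac{c_0^2\sigma}{16(k+1)}\Big)\to1 . \tag{E.1}$$

Put $W=\sigma^{-1}\sum_{\ell\ge2}\sqrt{n_\ell}\,\|\hat\theta_\ell-\theta_\ell\|$. By Theorem 2, Markov's inequality and (10), $W^2=o_P(\alpha)$. For $j\supsetneq j_*$,
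$$NC_p(j|\alpha)-NC_p(j_*|\alpha)\ge\alpha\hat\sigma^2-\sigma^2W^2 .$$
For $j\in\mathcal J_-$,
$$NC_p(j|\alpha)-NC_p(j_*|\alpha)\ge\sigma^2\big(\max\{\sqrt\Delta-W,0\}\big)^2-\sigma^2W^2-\alpha k\hat\sigma^2 .$$
By (E.1), $\hat\sigma/\sigma=O_P(1)$ and $\alpha=o(\Delta)$, both right sides are positive with probability tending to one. This proves consistency.

Under (11), formula (5) gives $\beta=o(\log n)$. Thus $\alpha=(\Lambda\log n)^2=n^{o(1)}$, and (10) holds when $\Delta\ge n^\gamma$. □

**F. Proof of Theorem 4.** We use standard two-point and mixture arguments.

(i) Fix $v$ with $\|v\|=1$, and let $\varepsilon_i=g_iv$ with $g_i$ standard normal. Then $\sigma^2=4/\pi$, and A2 holds with $c_0=1/4$. In the first model, take $\theta_k=0$ and $\theta_\ell=Hv$ for $\ell<k$. In the second, add $\delta(I_n-P_{\omega_k})x_kv'$ to the mean matrix, where $\delta^2=\sigma^2\Delta_0/n_k$.

The second model has $\theta_k=\delta v$, and its other coefficients differ from those of the first by amounts not depending on $H$. For large $H$, both models have $\Delta\ge\Delta_0$, and their true subsets differ. Their Kullback–Leibler divergence is $n_k\delta^2/2=2\Delta_0/\pi$. Any test between two distributions with divergence $Q$ has maximal error probability at least $e^{-Q}/4$ (Tsybakov, 2009, Theorem 2.2). This proves (i).

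(ii) Let $\delta^2=\min\{1/4,\log p/(1024n)\}$. Let $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$, and let $f$ vanish elsewhere. On $[-2,2]$ define the density
$$f_0=(1-\delta^2)f+\delta^2/4 .$$
Under the null model, $\Theta=0$ and all error coordinates are independent with density $f_0$. Under alternative $a\in\{1,\dots,p\}$, we take $\theta_1=0$ and $\theta_2=\delta u_a$, and change the density of coordinate $a$ to $f$.

In all these models $\sigma\le4$ and $P(\|\varepsilon_1-\varepsilon_2\|\ge1)\to1$ as $p\to\infty$. Thus A2 eventually holds with $c_0=1/4$. Each alternative has $\Delta\ge n\delta^2/16\ge\Delta_0$.

The function $\sqrt f$ is $\pi/2$-Lipschitz. On $[-2,2]$ it follows that
$$|f(x\pm\delta)-f_0(x)|\le4\delta\big(\sqrt{f(x)}+\delta\big),\qquad f_0(x)\ge\big(f(x)+\delta^2\big)/4 .$$
Hence $\int\{f(x\pm\delta)-f_0(x)\}^2/f_0(x)\,dx\le512\delta^2$.

The likelihood ratio of alternative $a$ depends only on column $a$ of $Y$. Under the null model, these $p$ ratios are independent, with mean one and variance at most $(1+512\delta^2)^n\le\sqrt p$. Their average has variance at most $p^{-1/2}$. The total variation distance between the null model and the uniform mixture of alternatives therefore tends to zero. This proves (ii).

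(iii) This is the collision argument used in uniformity testing (see Paninski, 2008). Under the null model, let $y_{(i)}$ be uniform on $\{\pm u_1,\dots,\pm u_p\}$. For $s\in\{-1,1\}^p$, let the alternative make $y_{(i)}$ uniform on $\{s_1u_1,\dots,s_pu_p\}$. Its mean is $\theta_1=s/p$, which has norm one, and its errors have norm at most two.

Average the alternatives over uniform $s$. The $n$ observed coordinates have the same distribution under this mixture as under the null model. Given that they are distinct, the observed signs are independent and uniform under both. The total variation distance is thus at most the probability of a repeated coordinate, which is at most $n^2/(2p)$. □
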